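\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{The SETH Lower Bounds for the Workflow Satisfiability Problem by Direct Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Workflow Satisfiability Problem (WSP), $k$ steps have to be distributed among authorized users without violating any of a given set of constraints. Gutin and Wahlstr\"om (2016) proved that, unless the Strong Exponential Time Hypothesis (SETH) fails, the WSP with user-independent constraints has no $O^*(2^{ck\log_2 k})$-time algorithm with $c<1$. We give a simpler proof: in a CNF formula, replace each variable by a disjunction of equalities between steps. No intermediate problem is needed, and every user may be authorized for every step. An easier substitution gives their corresponding $O^*(2^{ck})$ bound for regular constraints. If constraints may be written as Boolean formulas in equalities, both bounds already follow from the weaker hypothesis that CNF-SAT with clauses of unbounded width requires time $2^{(1-o(1))n}$.
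\end{abstract}

\section{Introduction}

The Workflow Satisfiability Problem (WSP) comes from access control, where one needs to know whether a business process can be staffed in accordance with its security policy. Its natural parameter is the number $k$ of steps in the process. The problem can be solved in time $O^*(2^k)$ for \emph{regular} constraints~\cite{CGY} and in time $O^*(2^{k\log k})$ for \emph{user-independent} constraints~\cite{Cohen}.\footnote{Logarithms are binary, $[p]=\{1,\dots,p\}$, and $O^*$ suppresses factors polynomial in the length of the input.} Gutin and Wahlstr\"om~\cite{GW} showed that multiplying either exponent by a constant $c<1$ would refute the Strong Exponential Time Hypothesis (SETH). The user-independent case is their main theorem. In this note we prove it by a single substitution into a CNF formula.

The rest of this section gives the definitions and compares the argument with earlier work. The proofs are in Section~2 and rely on no outside result.

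\paragraph{WSP.}
A \emph{workflow} consists of a set $S$ of $k$ \emph{steps}, a set $U$ of \emph{users}, an \emph{authorization list} $A(s)\subseteq U$ for each step $s$, and a set of \emph{constraints}. A constraint $(T,\Theta)$ has a \emph{scope} $T\subseteq S$ and a set $\Theta$ of permitted maps $T\to U$. A \emph{plan} is a map $\pi\colon S\to U$, and it satisfies $(T,\Theta)$ if $\pi|_T\in\Theta$. The WSP asks whether some plan satisfies all constraints and has $\pi(s)\in A(s)$ for all $s$. We call a workflow \emph{fully authorized} if $A(s)=U$ for all $s$.

\paragraph{WSP Constraints.}
A constraint $(T,\Theta)$ is \emph{user-independent} if $\Theta$ is closed under permuting the users. Call a subset of $T$ \emph{eligible} if it equals $\theta^{-1}(u)$ for some $\theta\in\Theta$ and $u\in U$. The constraint is \emph{regular} if, for each partition of $T$ into eligible sets, every map that sends the parts to distinct users lies in $\Theta$.

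For steps $s$ and $t$, the \emph{equality} $(s=t)$ is true under $\pi$ if $\pi(s)=\pi(t)$. Permuting the users changes the truth value of no equality. Hence every Boolean formula in equalities defines a user-independent constraint, whose scope is the set of steps it mentions (cf.~\cite{BK}).

The convention of~\cite{GW} is that constraints can be checked in polynomial time. Ours are \emph{formulas} in equalities, of length polynomial in $k$, so they meet it. We also treat algorithms that require \emph{tables}, that is, explicit lists of the members of each $\Theta$.

\paragraph{Algorithms and Lower Bounds for the WSP.}
Wang and Li~\cite{WL} introduced the parameter $k$ and proved the general problem W[1]-hard. The two algorithms mentioned above are due to Crampton \emph{et al.}~\cite{CGY} and Cohen \emph{et al.}~\cite{Cohen}, who also excluded exponents $o(k)$ and $o(k\log k)$, respectively, under the Exponential Time Hypothesis. The sharper bounds of~\cite{GW} assume SETH~\cite{IP}: there is no $c'<1$ such that, for every fixed $r$, $r$-SAT on $n$ variables can be solved in time $O(2^{c'n})$.

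The only earlier proof of the main theorem that we know is the one in~\cite{GW}. It first passes from $r$-SAT to a constraint satisfaction problem over a large domain, by grouping variables and expanding each clause into all the tuples that it forbids. A second reduction uses authorization lists to tie a reference step to each domain value, and translates the forbidden tuples one at a time.

We keep the groups of logarithmic size, a standard device~\cite{LMS}, and the reference steps, which go back to~\cite{Cohen}. The idea of making the reference steps negligible in number is from~\cite{GW}. What changes is that \emph{every} plan now encodes a truth assignment, even one that merges reference steps or avoids their users altogether. So the encoding does not have to be enforced, and each clause remains a single constraint. This removes the intermediate problem, the expansion into forbidden tuples and the authorization lists. The price is that the scopes are larger, but their tables remain subexponential for $r$-SAT.

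Recent preprints~\cite{OpenAI,Anthropic} report subexponential algorithms for $r$-SAT for every fixed $r$, which would make any conclusion of the form ``SETH fails'' true outright. We do not use them. We prove an explicit transfer of running times from the WSP to SAT. For constraints given as formulas, the transfer applies to clauses of any width. In that model both lower bounds therefore follow from the hypothesis that CNF-SAT with $n$ variables and $m$ clauses has no $2^{c'n}m^{O(1)}$-time algorithm with $c'<1$~\cite{Cygan}, which remains open~\cite[Section~1.2]{MIT}.

\section{Lower Bounds}

Throughout, $\mathcal F$ is a CNF formula with $n\ge2$ variables and $m$ distinct nonempty clauses, none of which repeats a literal.

The regular case shows the method, and needs only the familiar trick of comparing every variable with one extra variable. Take steps $s_0,s_1,\dots,s_n$ and two users authorized for all of them. Turn each clause into a constraint by replacing $x_i$ with $(s_i=s_0)$. These $n$ equalities take all $2^n$ combinations of truth values, so the workflow is satisfiable exactly when $\mathcal F$ is. Each constraint is regular, because its truth depends only on the part that contains $s_0$. As $k=n+1$, an $O^*(2^{ck})$-time algorithm decides $\mathcal F$ in time $2^{cn}(n+m)^{O(1)}$, which refutes SETH if $c<1$. For $r$-SAT the constraints can also be written as tables, with at most $2^{r+1}$ rows each. (The argument in~\cite{GW} instead invokes the hardness of \textsc{Set Splitting}~\cite{Cygan}, and thereby also covers the narrower class of counting constraints.)

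For user-independent constraints, we let one step carry the values of $\ell$ variables.

\begin{lemma}\label{lem}
Given $\mathcal F$ and an integer $\ell\ge1$, put $k=\lceil n/\ell\rceil+2^\ell$. In time polynomial in $k+m$, one can construct a fully authorized workflow with $k$ steps and $k$ users that is satisfiable if and only if $\mathcal F$ is. It has one constraint for each clause, given by a formula in equalities of length polynomial in $k$. For a clause with $r$ literals, the scope has at most $r+2^\ell$ steps.
\end{lemma}

\begin{proof}
Let $q=\lceil n/\ell\rceil$. After adding unused variables, we may name the variables $x_{ij}$ with $i\in[q]$ and $j\in[\ell]$. Take a step $s_i$ for each $i\in[q]$ and a step $t_J$ for each subset $J\subseteq[\ell]$. Turn each clause into a constraint by the substitution\footnote{The right-hand side of~\eqref{sub} is a constraint of a kind introduced by Wang and Li~\cite{WL}, called Type~2 in~\cite{CGY}.}
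\begin{equation}\label{sub}
x_{ij}\ \longmapsto\ \bigvee_{J\ni j}\,(s_i=t_J).
\end{equation}
The bound on the scope is immediate, and those on length and time follow from $n\le q\ell\le k^2$.

If a plan satisfies all constraints, then the truth values it gives to the disjunctions~\eqref{sub} satisfy $\mathcal F$.

Conversely, take a satisfying assignment of $\mathcal F$ and let $J_i=\{j: x_{ij}\text{ is true}\}$. Give the steps $t_J$ to distinct users, and give $s_i$ to the user of $t_{J_i}$. The disjunction in~\eqref{sub} is then true exactly when $j\in J_i$, that is, when $x_{ij}$ is true. So all constraints hold.
\end{proof}

It remains to choose $\ell$.

\begin{theorem}\label{thm}
Let $0<c<c'<1$. Suppose that the WSP with user-independent constraints, given either as formulas or as tables, can be solved in time $O^*(2^{ck\log k})$, even if only for fully authorized workflows with $k$ users. Then $r$-SAT can be solved in time $O(2^{c'n})$ for every fixed $r$, and so SETH fails. In the case of formulas, CNF-SAT can be solved in time $2^{c'n}m^{O(1)}$.
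\end{theorem}

\begin{proof}
Fix a rational $\gamma$ with $c/c'<\gamma<1$, and apply Lemma~\ref{lem} with $\ell=\lceil\gamma\log n\rceil$. Then
\[
k\le\frac{n}{\gamma\log n}+1+2n^\gamma .
\]
For large $n$ this gives $k\le n$, and hence $k\log k\le k\log n\le n/\gamma+o(n)$. In the case of formulas we therefore decide $\mathcal F$ in time $2^{(c/\gamma)n+o(n)}m^{O(1)}$. This suffices, since $c/\gamma<c'$ and, for $r$-SAT, $m=O(n^r)$.

In the case of tables, let $\mathcal F$ be an instance of $r$-SAT. Each scope admits at most $k^{r+2^\ell}=2^{O(n^\gamma\log n)}=2^{o(n)}$ maps to $U$, so we can write all the tables in time $2^{o(n)}$ by testing every map. A polynomial in their total length is still $2^{o(n)}$, and the same time bound follows.
\end{proof}

This completes the proof. Gutin and Wahlstr\"om also remark that their scopes have at most $2r$ steps. That feature can be recovered from~\eqref{sub} by bringing back their authorization lists. Keep only $2^\ell$ users $u_J$, and set $A(t_J)=\{u_J\}$ and $A(s_i)=U$. Both directions of the proof of Lemma~\ref{lem} still apply. In an authorized plan each $s_i$ now shares its user with exactly one $t_J$, so the images of $x_{ij}$ and $\neg x_{ij}$ are equivalent to
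\[
\bigwedge_{J\not\ni j}(s_i\ne t_J)\qquad\text{and}\qquad\bigwedge_{J\ni j}(s_i\ne t_J),
\]
respectively. By distributivity, a clause with at most $r$ literals becomes at most $2^{\ell r}\le(2n)^r$ constraints, each a disjunction of at most $r$ inequalities. This is essentially the workflow of~\cite{GW}. Some such restriction on the users is necessary: for fully authorized workflows with $k$ users and user-independent constraints of bounded scope size, time $O^*(2^{O(k)})$ suffices, by the result of Jonsson and Lagerkvist on finite equality languages~\cite{JL}.

\end{document}
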